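# A Short Convergence Proof for Adaptive Smoothing in Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Polak, Royset, and Womersley that a bounded sequence generated by their adaptive smoothing algorithms for finite minimax problems has a stationary accumulation point. The proof selects one subsequence and passes to the limit in the last step rejected by the Armijo rule. It needs no estimate of the growth of the curvature with the precision parameter, no lower bound on the stepsize, and no convergence theorem for smooth problems.

One argument covers both algorithms. For the gradient algorithm, it requires only continuously differentiable functions. For the Newton algorithm, the functions are twice continuously differentiable, as in the original theorem. A few more lines show that, under the same assumptions, every accumulation point of a bounded sequence of iterates is stationary.

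**Key Words.** Finite minimax, exponential smoothing, Armijo rule, precision adjustment, global convergence.

## 1. Introduction

This paper concerns the finite minimax problem

$$(\mathrm P)\quad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in Q}f^j(x),\tag{1}$$

where $Q\triangleq\{1,\dots,q\}$ and the functions $f^j:\mathbb R^n\to\mathbb R$ are smooth. A point $x$ is called stationary for (P) if

$$0\in\partial\psi(x)\triangleq\operatorname{conv}\{\nabla f^j(x)\mid f^j(x)=\psi(x)\}.\tag{2}$$

One can approach (P) by replacing $\psi$ with an exponential smoothing $\psi_p$ and raising the precision parameter $p$ during the computation (Refs. 1–3). In Ref. 4, Polak, Royset, and Womersley raise $p$ whenever $\|\nabla\psi_p\|^2$ is at most a threshold $\tau(p)$. They combine this rule with a gradient method and with a stabilized Newton method. Their Theorems 3.1 and 3.2 state that, for twice continuously differentiable $f^j$, a bounded sequence of iterates has a stationary accumulation point. The threshold need not tend to zero, and it is constant in most of their experiments. Thus, passing the test infinitely often does not by itself give stationarity.

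The proof in Ref. 4 first bounds the Hessian of $\psi_p$ by a multiple of $p$ (Lemma 2.2 there). For each algorithm, it then derives a stepsize bound and a decrease estimate of order $1/p$ (Lemmas 3.2 and 3.4). Separately, it invokes two convergence theorems from Ref. 5 to show that $p\to\infty$ (Lemmas 3.1 and 3.3). Finally, it sums the decreases.

The analyses of variable smoothing with Moreau envelopes in Refs. 6–7 rest on the same kind of curvature bound. In particular, Ref. 7, Theorem 3.3, treats the Armijo rule under a Lipschitz constant for the smoothed gradient that is inversely proportional to the smoothing parameter. A recent extension to more general smoothing functions is in Ref. 8. Exponential smoothing algorithms are developed further in Refs. 9–10.

We dispense with the curvature bound and with the lemmas built on it. Unless the smoothed gradients already tend to zero along a subsequence, summing the Armijo inequalities produces a subsequence whose steps have length $o(1/p)$. On that scale the exponential can be linearized, so the Armijo rule would have accepted a longer step. This argument does not depend on whether $p$ stays bounded. Hence, $p\to\infty$ follows from it and needs no separate convergence theory.

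Several ingredients are due to others. The monotone quantity $\psi_{p_i}(x_i)$ and the use of $\sum 1/p_i=\infty$ come from Ref. 4. Passing to the limit in a rejected step is the classical device for a fixed smooth function; see Ref. 11, Proposition 1.2.1. Steps that are small relative to the smoothing parameter also appear in the derivative-free method of Ref. 12, where, as we recall it, the update rule enforces this relation. What we add is that the classical device applies directly to the changing functions $\psi_{p_i}$, through inequality (7) below. We know of no earlier proof of the theorem along these lines, although we have not reexamined the proofs in Refs. 9, 10, and 12.

Section 2 records the formulas needed for $\psi_p$. Section 3 states the algorithms and proves convergence, using only elementary calculus and linear algebra.

## 2. Smooth Approximations

**Assumption 2.1.** Each $f^j$, $j\in Q$, is continuously differentiable.

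For $p>0$, let

$$\psi_p(x)\triangleq\frac1p\log\sum_{j\in Q}e^{pf^j(x)},\qquad \mu_p^j(x)\triangleq\frac{e^{pf^j(x)}}{\sum_{l\in Q}e^{pf^l(x)}}.\tag{3}$$

The weights $\mu^j_p(x)$ are positive and sum to one, and

$$\nabla\psi_p(x)=\sum_{j\in Q}\mu_p^j(x)\nabla f^j(x).\tag{4}$$

**Lemma 2.1.** For all $x,y\in\mathbb R^n$, $j\in Q$, and $p'\ge p>0$,

$$\psi(x)\le\psi_{p'}(x)\le\psi_p(x),\tag{5}$$

$$\mu_p^j(x)\le e^{p(f^j(x)-\psi(x))},\tag{6}$$

$$\psi_p(y)-\psi_p(x)\le\sum_{j\in Q}\mu_p^j(x)\,\frac{e^{p(f^j(y)-f^j(x))}-1}{p}.\tag{7}$$

**Proof.** We have $\psi_p(x)=\psi(x)+p^{-1}\log\sum_j e^{p(f^j(x)-\psi(x))}$. This sum is at least one and is nonincreasing in $p$, which gives (5). For (6), keep only the largest term of the denominator in (3). For (7), apply $\log z\le z-1$ to the identity

$$p\,[\psi_p(y)-\psi_p(x)]=\log\sum_{j\in Q}\mu_p^j(x)\,e^{p(f^j(y)-f^j(x))}.\qquad\square$$

## 3. Algorithms

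The two algorithms of Ref. 4 differ only in their search directions, so we begin with their common form. The gradient algorithm of Ref. 4 is the case $h_i=-g_i$.

**Algorithm 3.1.** Armijo Descent with Adaptive Smoothing.

Parameters. $\alpha,\beta\in(0,1)$, $p_0>0$.

Data. $x_0\in\mathbb R^n$.

- Step 0. Start with $i=0$, $k=0$, $\gamma=1$.
- Step 1. Let $g_i=\nabla\psi_{p_i}(x_i)$. Choose $h_i$ with $\langle g_i,h_i\rangle<0$, or take $h_i=0$ if $g_i=0$.
- Step 2. Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that
$$\psi_{p_i}(x_i+\lambda h_i)-\psi_{p_i}(x_i)\le\alpha\lambda\langle g_i,h_i\rangle.\tag{8}$$
- Step 3. Put $x_{i+1}=x_i+\lambda_ih_i$, obtain $p_{i+1}$ from Subroutine 3.1, increase $i$ by one, and return to Step 1.

**Subroutine 3.1.** Precision Adjustment.

Parameters. A number $\hat p>1$ and positive functions $\tau\le\epsilon_a\le\epsilon_b$ on $(0,\infty)$.

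- Substep 1. If $\|g_i\|^2>\tau(p_i)$, return $p_{i+1}=p_i$.
- Substep 2. Otherwise, make an *update*. If $\gamma=1$, look for $p^*>0$ with $\epsilon_a(p_i)\le\|\nabla\psi_{p^*}(x_i)\|^2\le\epsilon_b(p_i)$. Apply one of the following rules, and then increase $k$ by one.
  - (a) If $\gamma=1$ and $p^*\le\hat p$, put $p_{i+1}=\max\{p^*,p_i+1\}$.
  - (b) If $\gamma=1$ and $p^*>\hat p$, reset $\gamma$ to $\max\{2,(\hat p+2)/(k+1)\}$ and put $p_{i+1}=\gamma(k+2)$.
  - (c) In every other case, put $p_{i+1}=\gamma(k+2)$.

We let (c) include the case in which no $p^*$ is found, so that the existence of $p^*$ need not be assumed. Only the following property of the subroutine matters.

**Lemma 3.1.** There is a constant $\bar\gamma\ge1$ such that all but finitely many updates have the form $p_{i+1}=p_i+\bar\gamma$.

**Proof.** Suppose that there are infinitely many updates, since otherwise there is nothing to prove. If (b) is ever used, each later update is of type (c) and adds the new value of $\gamma$. If (b) is never used, then $\gamma=1$ throughout and, by induction, the current values satisfy $p\ge k$. Once $k\ge\hat p$, rule (a) leaves $p-k$ unchanged and rule (c) sets it to one. Hence, $p-k$ is eventually constant, and we can take $\bar\gamma=1$. $\square$

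**Theorem 3.1.** Let Assumption 2.1 hold, and let Algorithm 3.1 generate a bounded sequence $\{x_i\}_{i=0}^\infty$. Suppose that $h_i=-g_i$ for all $i$ or, more generally, that for some $c>0$ and all $i$,

$$\langle g_i,h_i\rangle\le-c\|g_i\|\|h_i\|,\qquad\|h_i\|\ge c\|g_i\|.\tag{9}$$

Then, some subsequence of $\{x_i\}$ converges to a point $\hat x$ with $0\in\partial\psi(\hat x)$.

**Proof.** By Lemma 3.1, after discarding finitely many iterations, we have $p_i\le p_{i+1}\le p_i+\bar\gamma$. In particular, $\sum 1/p_i=\infty$. Let $s_i\triangleq\lambda_i\|h_i\|$ and $\mu_i^j\triangleq\mu_{p_i}^j(x_i)$. By (8), (9), and (5),

$$\alpha c\,s_i\|g_i\|\le\psi_{p_i}(x_i)-\psi_{p_{i+1}}(x_{i+1}).$$

Since $\psi_{p_i}(x_i)\ge\psi(x_i)$ is bounded below,

$$\sum_i s_i\|g_i\|<\infty.\tag{10}$$

Because $\sum 1/p_i=\infty$, it follows that $p_is_i\|g_i\|\to0$ along a subsequence. All limits below are taken along this subsequence. By compactness and (4), we may also assume that

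$$x_i\to\hat x,\qquad\mu_i^j\to\hat\mu^j,\qquad g_i\to\hat g\triangleq\sum_{j\in Q}\hat\mu^j\nabla f^j(\hat x).$$

Suppose that $\hat g\ne0$. Then $p_is_i\to0$, so $s_i\to0$, and $\lambda_i\to0$ by (9). Thus, for large $i$, the stepsize $\lambda_i/\beta$ violates (8). Write the rejected point as $y_i=x_i+t_iu_i$, where $t_i\triangleq s_i/\beta$ and $u_i\triangleq h_i/\|h_i\|$. We may assume that $u_i\to\hat u$. The mean-value theorem gives

$$d_i^j\triangleq[f^j(y_i)-f^j(x_i)]/t_i\to\langle\nabla f^j(\hat x),\hat u\rangle.$$

Using the rejection, (7), and $p_it_i\to0$ in turn, we obtain

$$\alpha\langle g_i,u_i\rangle<\frac{\psi_{p_i}(y_i)-\psi_{p_i}(x_i)}{t_i}\le\sum_{j\in Q}\mu_i^j\,\frac{e^{p_it_id_i^j}-1}{p_it_i}\to\langle\hat g,\hat u\rangle.\tag{11}$$

Hence, $(1-\alpha)\langle\hat g,\hat u\rangle\ge0$, whereas (9) gives $\langle\hat g,\hat u\rangle\le-c\|\hat g\|<0$. Therefore, $\hat g=0$.

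If there were only finitely many updates, $p_i$ would eventually equal a constant $p$, with $\|g_i\|^2>\tau(p)>0$ for all large $i$. This contradicts $\hat g=0$, so $p_i\to\infty$ by Lemma 3.1. Now (6) shows that $\hat\mu^j=0$ whenever $f^j(\hat x)<\psi(\hat x)$. Thus, $0=\hat g\in\partial\psi(\hat x)$. $\square$

With $h_i=-g_i$, this is Theorem 3.1 of Ref. 4 under a weaker smoothness assumption. For the Newton algorithm, it remains only to check (9). We write $\rho(R)\triangleq1/(\|R\|\|R^{-1}\|)$ for the reciprocal condition number in any fixed matrix norm.

**Algorithm 3.2.** Stabilized Newton Directions.

Parameters. Those of Algorithm 3.1, together with $\kappa_1\in(0,1)$ and $\kappa_2,\kappa_3>1$.

Run Algorithm 3.1 with the following choice in Step 1. Let $H_i$ be the Hessian of $\psi_{p_i}$ at $x_i$. Take $h_i=-H_i^{-1}g_i$ if both conditions below hold, and $h_i=-g_i$ otherwise.

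- (i) $H_i$ is positive definite, and its Cholesky factor $R_i$ satisfies $\rho(R_i)\ge\kappa_1$.
- (ii) Either $p_i\le\kappa_3$, or the largest eigenvalue of $H_i$ is at most $\kappa_2$.

**Theorem 3.2.** Let each $f^j$ be twice continuously differentiable, and let Algorithm 3.2 generate a bounded sequence $\{x_i\}_{i=0}^\infty$. Then, (9) holds for some $c>0$. Hence, some subsequence of $\{x_i\}$ converges to a stationary point for (P).

**Proof.** Gradient steps satisfy (9) with $c=1$. At a Newton step, let $m_i$ and $M_i$ be the smallest and largest eigenvalues of $H_i$. Since $g_i=-H_ih_i$,

$$\|g_i\|\le M_i\|h_i\|,\qquad-\langle g_i,h_i\rangle\ge m_i\|h_i\|^2\ge(m_i/M_i)\|g_i\|\|h_i\|.$$

In the spectral norm, $\rho(R_i)^2=m_i/M_i$. By (i) and the equivalence of norms, $m_i/M_i$ is bounded away from zero. By Lemma 3.1, $p_i$ takes only finitely many values in $(0,\kappa_3]$, and for each of them the Hessian is bounded on the bounded set $\{x_i\}$. So (ii) shows that $M_i$ is bounded over all Newton steps. This proves (9), and Theorem 3.1 applies. $\square$

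**Remark 3.1.** The proofs above bypass three points in Ref. 4 that need more care.

- Lemma 3.1 there asserts that $p_i$ is monotone, but rule (b) can lower it, for example at a first update with $p_0>2(\hat p+2)$. We need only eventual monotonicity.
- The proof of Lemma 3.4 there infers a positive lower bound on $m_i$ from the condition number, which controls only $m_i/M_i$. We use no such bound.
- Equation (31) there is a limit at fixed $x$, whereas the iterates move. Inequality (6) covers moving points.

This completes the proof of the results of Ref. 4. Their conclusion can be strengthened by a known trapping argument; see Ref. 13, Lemma 3.1, where it is traced to Kiwiel and to Burke and Lin.

**Corollary 3.1.** Under the hypotheses of Theorem 3.1 or Theorem 3.2, every accumulation point of $\{x_i\}$ is stationary for (P).

**Proof.** Let $\bar x$ be an accumulation point, and recall that $p_i\to\infty$. If $x_i\to\bar x$ and $g_i\to0$ along a common subsequence, we may assume that the weights converge too. Then, (4) and (6) give $0\in\partial\psi(\bar x)$, as before.

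Otherwise, there are $\epsilon>0$ and $i_0$ such that $\|g_i\|\ge\epsilon$ for all $i$ in the set

$$I\triangleq\{i\ge i_0\mid\|x_i-\bar x\|<\epsilon\}.$$

By (10), $\sum_{i\in I}s_i<\infty$. Hence, we can choose $r\in I$ with

$$\|x_r-\bar x\|+\sum_{i\in I,\ i\ge r}s_i<\epsilon.$$

Since $s_i=\|x_{i+1}-x_i\|$, induction shows that every $i\ge r$ belongs to $I$. This is impossible, because the proof of Theorem 3.1 produced a subsequence along which $g_i\to0$. $\square$

## 4. Concluding Remarks

For bounded sequences of iterates, the convergence of both algorithms of Ref. 4 follows from the sum (10) and the limit (11). These replace the Hessian estimate, the two stepsize lemmas, and the two cited convergence theorems of the original proof. Second derivatives are used only to define the Newton direction and to verify (9) for it.

The argument is qualitative. Unlike proofs based on a curvature bound, it gives no explicit lower bound on the decrease per iteration, and we claim no rate of convergence.
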